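# Robust Load Balancing under Drifting Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmadian, Esfandiari, Mirrokni and Peng studied load balancing in two stages. Each dataset is first copied to $d$ servers on the basis of a demand estimate, and requests are then routed online. For i.i.d. requests and estimation error $\lambda$, the optimal ratio is $1/(1-\lambda e^{-\lambda})=1+\Theta(\lambda)$, and one algorithm attains it for every $\lambda$. We ask what happens when the demand distribution drifts while staying close to the estimate.

We show that the optimal ratio becomes $1+\sqrt\lambda$ when a $\lambda$ fraction of the demand may drift. Under total variation error it is $1+\sqrt\lambda+O(\lambda)$. For arbitrary request sequences it is exactly $2$, attained by a deterministic algorithm on a fixed graph of logarithmic degree. No algorithm is optimal for all $\lambda$ any more, and we determine the exact trade-off between the ratio at error $\lambda$ and the worst case ratio. The optimal networks keep a reserve of servers that store many datasets and normally receive little traffic.

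**Keywords:** online algorithms, algorithms with predictions, load balancing, data replication, expanders

## 1. Introduction

A large database can keep only a few copies of each dataset, and it must place them before any query arrives. Ahmadian et al. (2023) modeled this as a network design problem followed by an online load balancing problem. Their network follows a machine learned estimate of the demand and spends its remaining edges at random. Together with the $d$-choice rule, it is optimal for every value of the estimation error at once. In their model, trusting the advice costs nothing in robustness, and routing online costs nothing asymptotically.

These conclusions assume that all requests come from one fixed distribution. Yet changing demand is the reason for replicating data in the first place, and the experiments on production data in that paper use a distribution that varies with time. This suggests two questions.

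**Q1.** What is the optimal ratio when demand drifts around the estimate?

**Q2.** Can one network still be optimal for both accurate and inaccurate estimates?

### 1.1 Models and motivations

**Two stages** There are $n$ clients, one per dataset, and $n$ servers. Given an estimate $q$ of the demand distribution, the algorithm connects each client to at most $d$ servers. It then assigns each arriving request irrevocably to a neighbor of its client, without knowing how many requests will come. We compare its maximum load with that of the best network and assignment in hindsight.

**Drift** The $t$-th request is drawn from a distribution $p_t$ chosen by an adversary. We use two measures of error.

- The *TV error* is at most $\lambda$ if $\mathrm{TV}(p_t,q)\le\lambda$ for all $t$.
- The *mixing error* is at most $\lambda$ if $p_t=(1-\lambda)q+\lambda p'_t$ for all $t$, with arbitrary distributions $p'_t$.

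Ahmadian et al. (2023) use the first measure in their theorems and the second in their synthetic experiments. Mixing error at most $\lambda$ implies TV error at most $\lambda$. At $\lambda=1$, both allow every request sequence. An algorithm is *$R$-robust* if it has ratio $R$ at error $1$.

### 1.2 Our Results

Throughout, $\epsilon>0$ and $\lambda\in(0,1)$ are fixed, $C=C(\epsilon,\lambda)$ is sufficiently large, and
$$C\log n\le d\le n/C .$$
An estimate is *balanced* if $\max_i q_i\le d/n$, so that no client is predicted to need more than $d$ servers. It is *diffuse* if $\max_i q_i\le d/(Cn)$.

In all our upper bounds, a random construction succeeds with high probability. Once such a graph is fixed, routing is deterministic and the adversary may be adaptive. All our lower bounds hold for randomized algorithms and oblivious adversaries.

**Theorem 1 (Arbitrary requests)** *There are a graph and an online algorithm such that, on every sequence of $T$ requests in which client $i$ appears $T_i$ times, the maximum load is at most*
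$$(1+\epsilon)\Big(\frac Tn+\max_i\frac{T_i}{d}\Big)+2d .$$
*In particular, a $(2+\epsilon)$-robust algorithm exists. No algorithm is $(2-\epsilon)$-robust.*

**Theorem 2 (Square-root law)** *For every estimate, there is an algorithm with ratio $1+\sqrt\lambda+\epsilon$ at mixing error $\lambda$, and one with ratio $1+\sqrt\lambda+\lambda+\epsilon$ at TV error $\lambda$. The latter improves to $1+\sqrt\lambda+\epsilon$ for diffuse estimates. For every balanced estimate, the ratio $1+\sqrt\lambda-\epsilon$ is impossible under either measure.*

Our main result answers Q2. Define
$$F_\lambda(c)=2+\frac{(c-1+\lambda)(2-c)^2}{(2-\lambda)(c-1)^2-\lambda}\qquad\text{for }1+\sqrt\lambda\le c\le 2,$$
and $F_\lambda(c)=2$ for $c>2$.

**Theorem 3 (Exact trade-off)** *Let $q$ be any balanced estimate.*

1. *For every $c\in[1+\sqrt\lambda,2]$, some algorithm has ratio $c+\epsilon$ at mixing error $\lambda$ and is $(F_\lambda(c)+\epsilon)$-robust. If $q$ is diffuse, the same holds for TV error.*
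2. *If an $R$-robust algorithm has ratio $c$ at error $\lambda$ under either measure, then $(1+\epsilon)c\ge1+\sqrt\lambda$ and $(1+\epsilon)R\ge F_\lambda((1+\epsilon)c)$.*

The optimal ratio $1+\sqrt\lambda$ therefore forces robustness $F_\lambda(1+\sqrt\lambda)=1+1/\sqrt\lambda$. As $\lambda\to0$, the trade-off tends to $c^2/(2(c-1))$. For $\lambda=0.01$, where the i.i.d. ratio is about $1.01$, it is as follows.

| Ratio at error $0.01$ | 1.1 | 1.2 | 1.5 | 2 |
|---|---|---|---|---|
| Best robustness | 11 | 3.93 | 2.26 | 2 |

Beating the factor $2$ requires uneven storage.

**Corollary 4 (Bounded storage)** *Let $q$ be balanced and $\bar r\ge1$. Suppose that, with probability at least $1-\delta$, every server has at most $\bar rd$ neighbors. Then the ratio at error $\lambda$ is at least $(1-\delta)(1+1/\bar r)-\epsilon$.*

**Remark 5** For uniform $q$ and $d/\log n\to\infty$, the Randomized greedy network of Ahmadian et al. (2023) has server degrees at most $(1+o(1))d$ with high probability. Under drift, its ratio is thus at least $2-o(1)$ for every fixed $\lambda>0$ when $d=o(n)$, whatever routing rule is used. Theorem 1 matches this without any advice.

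### 1.3 Related works

**Balls-into-bins** The classical analysis of $d$ choices gives each ball fresh random bins (Azar et al., 1999; Godfrey, 2008). If an adversary instead chooses the eligible servers, the optimal ratio is $\Theta(\log n)$ (Azar et al., 1995). Agrawal et al. (2024) study fixed random replicas with adversarially repeated requests, and bound rejections and latency in a queueing model. Bansal et al. (2026) study stochastic arrivals on a given graph, and Alemán Espinosa et al. (2026) reserve a few machines for each stochastic job. The closest work is Ahmadian et al. (2023), whose model and interval-like greedy placement we adopt. We know of no earlier tight ratio for their problem outside i.i.d. arrivals. The bound in Theorem 1 has the form of the list scheduling bound of Graham (1966).

**Online matching in expanders** Expansion supports online matching and routing when constant or logarithmic factors may be lost (Feldman et al., 1988; Arora et al., 1996; Bauwens and Zimand, 2022). We borrow the idea of protecting endangered vertices from this literature, in particular the virtual matches of Bauwens and Zimand. We need a version that loses only a factor $1+\epsilon$ at every occupancy.

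**Machine learned advice** Related mixtures of forecast and adversarial demand appear in Esfandiari et al. (2015) and Hwang et al. (2021), for revenue objectives. Wei and Zhang (2020) prove optimal consistency-robustness trade-offs for other online problems. Sensitivity to arbitrarily small errors, as in Remark 5, is called brittleness (Elenter et al., 2024; Benomar and Perchet, 2025). Our reserve resembles the overflow tables of multilevel hashing (Broder and Karlin, 1990).

### 1.4 Technique overview

**Network design** Normalize the optimum to $1$ and set aside a fraction $\nu$ of the servers as a reserve. Predictable traffic gives the other servers load $(1-\lambda)/(1-\nu)$. Unpredictable traffic gives the reserve average load $\lambda/\nu$, and a burst at a single client adds $1$. The two loads agree at $\nu=\sqrt\lambda$, where both equal $1+\sqrt\lambda$.

For the lower bound, we send geometrically growing bursts to random clients. Averaging over logarithmic time gives an inequality that involves the graph only through its server degrees. Jensen's inequality then shows that two classes of servers are optimal.

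**Online load balancing** We slice the servers into levels of unit capacity. At each level, a client claims its free neighbors. A client that has lost too many neighbors makes its claim early. The occupied set is then a union of neighborhoods, so it has a short description, and a union bound shows that early claims are rare. This gives the bound "average load plus own load" inside each pool. It remains to divide requests between the pools, and to recover without loss when the estimate proves wrong.

**Organization of the paper** Section 2 fixes definitions. Section 3 constructs the network and proves the lower bounds. Section 4 gives the routing algorithms and proves the upper bounds. The appendices contain the remaining proofs.

## 2. Preliminary

**Notation** Let $x^+=\max\{x,0\}$ and $H(x,y)=xy/(x+y)$. For a vector $v$ indexed by servers, let $\langle v\rangle=\frac1n\sum_jv_j$, with operations inside the brackets taken coordinatewise. The neighborhood of client $i$ is $\Gamma(i)$. High probability means $1-1/\mathrm{poly}(n)$.

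**Intervals** We sometimes identify servers with consecutive unit cells of the line, and give the clients disjoint intervals $I_i$. To *spread* a request, client $i$ chooses the cell that minimizes its number of earlier requests there divided by the cell's overlap with $I_i$. Only cells with positive overlap are considered.

Suppose each client spreads a request only when it has spread fewer than $\Lambda|I_i|$ before. Then its count at a cell is at most $\Lambda$ times the overlap, plus one. Hence no server receives more than $\Lambda+n$ spread requests.

### 2.1 Problem formulation

Let $T_i(t)$ count the requests of client $i$ among the first $t$, and put
$$B_t=\max\Big\{\frac tn,\ \max_i\frac{T_i(t)}d\Big\}.$$
The offline optimum over all graphs and fractional assignments lies between $B_t$ and $\frac d{d-1}B_t$. For the upper bound, give client $i$ an interval of length $\frac{d-1}{d}T_i(t)/B_t$. Each interval meets at most $d$ cells, and the total length is at most $n$. We may therefore use $B_t$ as the benchmark.

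Let $\mathrm{ALG}_T$ be the maximum load after $T$ requests. An algorithm has *ratio $c$ at error $\lambda$* if
$$\mathbb E[\mathrm{ALG}_T]\le c\,\mathbb E[B_T]+K$$
for all $T$ and all adversaries of error at most $\lambda$. Here $K$ may depend on $n$, but not on $T$ or the adversary.

Both error conditions can be written as
$$\sum_i\big(p_t(i)-\kappa q_i\big)^+\le\lambda,\tag{1}$$
with $\kappa=1$ for TV error and $\kappa=1-\lambda$ for mixing error.

For $c\in[1+\sqrt\lambda,2]$, we use the parameters
$$\mu=\frac{1-\lambda}c,\qquad \nu=1-\mu,\qquad \rho=\frac{\nu}{c-1}.\tag{2}$$
They satisfy $\sqrt\lambda\le\nu\le\rho\le1$. The following calculation is in Appendix B.

**Lemma 6** *For $c\in[1+\sqrt\lambda,2]$, we have $1/F_\lambda(c)=H(\mu,1-\rho)+H(\nu,\rho)$. The function $F_\lambda$ is convex and nonincreasing on $[1+\sqrt\lambda,\infty)$.*

## 3. Network design

### 3.1 Algorithm

Let $q$ be balanced, and assume that $\epsilon$ is small in terms of $\lambda$. Client $i$ is *heavy* if $nq_i/d\ge\epsilon$, and then we put $a_i=nq_i/d$. Otherwise it is *light* and $a_i=0$. Define
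$$\alpha_i=(1-a_i)(1-\rho)+a_i\mu,\qquad \beta_i=1-\alpha_i=(1-a_i)\rho+a_i\nu .$$
These are the intended fractions of its edges in the main pool and in the reserve. A *port* is a set of servers, within one pool, to which a client is connected.

**Algorithm 1** Network with a reserve

1. Take $\lceil\mu n\rceil$ servers, in uniformly random order, as the *main pool*. The others form the *reserve*.
2. Lay out consecutive intervals $I_i$ of length $\mu nq_i$ over the main pool.
3. Connect each light client to all cells that meet its interval. Give each heavy client the cells contained in its interval as a port, called its *block*.
4. Give each client an independent uniformly random port of size $\lceil((1-a_i)(1-\rho)+\epsilon)d\rceil$ in the main pool.
5. Give each client an independent uniformly random port of size $\lfloor(\beta_i-3\epsilon)d\rfloor$ in the reserve.

Every client has degree at most $d-\epsilon d+3\le d$. Its ports in the main pool have total size at least $\alpha_id$.

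### 3.2 Analysis

We analyze a general pool of $N\ge\zeta n$ servers with $m\le2n$ ports, each of size between $\zeta d$ and $d$. Here $\zeta>0$ depends only on $\epsilon$ and $\lambda$. Some ports are blocks, which form a uniformly random disjoint family. The others are independent uniformly random sets. Both pools of Algorithm 1 have this form. Put
$$\eta=\epsilon/4,\qquad z=\lfloor\eta N/(4d)\rfloor,\qquad z_0=\lfloor\eta\zeta z/2\rfloor .$$
Since $n/d\ge C$, both $z$ and $z_0$ are $\Theta(N/d)$.

A port $A$ is *deficient* for a set $U$ of servers if
$$|U|\le(1-2\eta)N\quad\text{and}\quad|A\setminus U|<(1-|U|/N-\eta)|A| .$$
The next two lemmas are proved in Appendix B.

**Lemma 7 (Sampling property)** *With high probability, in every sequence of distinct ports, fewer than $z_0$ terms are deficient for the union of their predecessors.*

**Lemma 8 (Expansion property)** *With high probability, every set of at most $z$ ports can be ordered so that each port $A$ has at most $\eta|A|$ servers in the union of its predecessors.*

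### 3.3 Lower bound

In this subsection, $o(1)$ tends to zero as $C\to\infty$. For a graph $G$, let $r_j$ be the degree of server $j$ divided by $d$, so that $\langle r\rangle\le1$. Let $\xi=1/(1-2/\sqrt d)$.

**Lemma 9** *Let $\theta\in\{\lambda,1\}$, and assume that $q$ is balanced or $\theta=1$. Suppose an algorithm has ratio $c$ at mixing error $\theta$. For each graph $G$ that it may build, there are a number $c_\theta=c_\theta(G)$ and a vector $x\in[0,c_\theta]^n$ with $\langle x\rangle=1-\theta$ such that*
$$1\le\xi\Big\langle\frac{(c_\theta-x)\,r}{1+\theta r}\Big\rangle+\frac{c_\theta d}{\theta n}.\tag{3}$$
*Moreover, $\mathbb E_G[c_\theta(G)]\le(1+o(1))c$.*

**Proof** *The adversary.* Let $Q=\{i:q_i\le\sqrt d/n\}$, so that $|Q|\ge n-n/\sqrt d$. Put
$$g=\lfloor n/\sqrt d\rfloor,\qquad \gamma=\frac{d}{\theta n},\qquad \tau_k=\lceil(1+\gamma)^k\rceil .$$
Round $k\ge1$ ends at time $\tau_k$. At its start, choose a client $i_k$ uniformly from $Q$, excluding the previous $g$ choices. Each request of the round is, independently with probability $\theta$, a *burst* request at $i_k$. Otherwise it is drawn from $q$. This adversary is oblivious and has mixing error at most $\theta$.

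*The benchmark.* Condition on the clients $i_k$. A client outside $Q$ expects at most $d\tau_k/n$ requests by time $\tau_k$. A client in $Q$ expects at most
$$\frac{\sqrt d}{n}\tau_k+\frac{\theta\gamma\tau_k}{1-(1+\gamma)^{-g}}+O(k)=(1+o(1))\frac{d\tau_k}n+O(k),$$
because $\gamma\le1$ and $\gamma g\ge\sqrt d-1$. Each count has variance at most $\tau_k$. Therefore
$$\limsup_{k\to\infty}\ n\,\mathbb E[B_{\tau_k}]/\tau_k\le1+o(1).\tag{4}$$

*One round.* Now condition only on $G$. At time $\tau_k$, let $L_j(k)$ be the load of server $j$, let $Y_j(k)$ be its number of burst requests, and let $\Lambda(k)$ be the maximum load. Then
$$Y_j(k)-Y_j(k-1)\le\mathbf 1\{j\in\Gamma(i_k)\}\big(\Lambda(k-1)-L_j(k-1)\big)+D_j(k),$$
where $D_j(k)=\mathbf 1\{j\in\Gamma(i_k)\}(\Lambda(k)-\Lambda(k-1))$. Given the past, the event $j\in\Gamma(i_k)$ has probability at most $\xi r_jd/n=\xi\theta\gamma r_j$. Hence
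$$\mathbb E[Y_j(k)-Y_j(k-1)]\le\xi\theta\gamma r_j\,\mathbb E[\Lambda(k-1)-L_j(k-1)]+\mathbb E[D_j(k)].\tag{5}$$

*Averaging.* Consider the four bounded sequences
$$\frac{n\mathbb E[Y_j(k)]}{\tau_k},\qquad\frac{n\mathbb E[L_j(k)]}{\tau_k},\qquad\frac{n\mathbb E[\Lambda(k)]}{\tau_k},\qquad\frac{n\mathbb E[D_j(k)]}{\gamma\tau_{k-1}}.$$
There are finitely many pairs $(G,j)$, so all their Cesàro averages converge along a common subsequence. Call the limits $b_j,\ell_j,c_\theta,e_j$. We have $\langle b\rangle=\theta$, $\langle\ell\rangle=1$ and $b_j\le\ell_j\le c_\theta$. The bound on $\mathbb E_G[c_\theta]$ follows from Eq. (4).

Since $\tau_k/\tau_{k-1}\to1+\gamma$ and $\sum_jD_j(k)\le d(\Lambda(k)-\Lambda(k-1))$, we get $\langle e\rangle\le c_\theta d/n$. Multiplying Eq. (5) by $n/(\gamma\tau_{k-1})$ and averaging gives
$$b_j\le\xi\theta r_j(c_\theta-\ell_j)+e_j .$$
Put $x_j=\ell_j-b_j$ and solve for $b_j$. As $\xi\ge1$, this gives
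$$b_j\le\frac{\xi\theta r_j(c_\theta-x_j)}{1+\theta r_j}+e_j .$$
Average over $j$ and divide by $\theta$. ∎

**Lemma 10** *Suppose $r\ge0$, $\langle r\rangle\le1$, $x\in[0,c]^n$, $\langle x\rangle=1-\lambda$ and $\langle(c-x)r/(1+\lambda r)\rangle\ge1$. Then $c\ge1+\sqrt\lambda$ and $\langle r/(1+r)\rangle\le1/F_\lambda(c)$.*

**Proof** The weights $x/c$ and $1-x/c$ have averages $\mu=(1-\lambda)/c$ and $\nu=1-\mu$. Let $\pi=\langle(1-x/c)r\rangle\le1$. Jensen's inequality with weights $1-x/c$ gives
$$1\le \frac{c\nu\pi}{\nu+\lambda\pi}.$$
Since $c\nu=c-1+\lambda$, this says $\nu\le(c-1)\pi$. In particular $c>1$ and $\nu\le c-1$. The last inequality is equivalent to $(c-1)^2\ge\lambda$.

If $c>2$, Jensen's inequality gives $\langle r/(1+r)\rangle\le1/2$. If $c\le2$, we apply it to the two weights separately:
$$\Big\langle\frac r{1+r}\Big\rangle\le H(\mu,1-\pi)+H(\nu,\pi).$$
The right side is concave in $\pi$ and has its maximum at $\pi=\nu$. We have shown that $\pi\ge\rho\ge\nu$. So it is at most its value at $\rho$, which is $1/F_\lambda(c)$ by Lemma 6. ∎

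**Proof** [Proof of Theorem 3, Part 2] Apply Lemma 9 with $\theta=\lambda$ and with $\theta=1$. For each $G$, let
$$c'=\frac{\xi c_\lambda}{1-2d/(\lambda n)}.$$
If $c_\lambda\le2$, Eq. (3) shows that $c'$ satisfies the hypotheses of Lemma 10. If $c_\lambda>2$, the conclusions of that lemma hold for $c'$ directly. In both cases,
$$c'\ge1+\sqrt\lambda\quad\text{and}\quad\langle r/(1+r)\rangle\le1/F_\lambda(c').$$
For $\theta=1$ we have $x=0$, so Eq. (3) gives $1\le c_1(\xi/F_\lambda(c')+d/n)$. Since $F_\lambda$ is bounded, $c_1\ge(1-o(1))F_\lambda(c')$.

Take expectations over $G$. We have $1+\sqrt\lambda\le\mathbb E[c']\le(1+o(1))c$. Convexity and monotonicity of $F_\lambda$ then give $(1+o(1))R\ge F_\lambda((1+o(1))c)$. ∎

This also proves the lower bound in Theorem 2. For the one in Theorem 1, Eq. (3) gives $1\le c_1(\xi/2+d/n)$ for every $q$ and every $G$.

**Proof** [Proof of Corollary 4] If all $r_j\le\bar r$ and $c_\lambda\le2$, then Eq. (3) gives
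$$1-o(1)\le(c_\lambda-1+\lambda)\frac{\bar r}{1+\lambda\bar r}.$$
So every graph with these degrees has $c_\lambda\ge1+1/\bar r-o(1)$. Take expectations over $G$. ∎

## 4. Online load balancing

From now on, every pool is fixed and satisfies Lemmas 7 and 8.

### 4.1 Within a pool

We first treat servers of unit capacity. Ports are *called* in an arbitrary order, each at most once. A called port must immediately receive a subset of its servers, its *share*. Shares must be disjoint.

**Lemma 11** *There is a deterministic procedure that gives each called port $A$ a share of size at least $(1-v-\epsilon)|A|$, where $vN$ is the total share of the ports called earlier. As long as only blocks have been called, the share has size at least $(1-\epsilon)|A|$.*

**Proof** The procedure may *serve* a port, meaning fix its share, before it is called. Let $U$ be the union of the served ports. Their shares will partition $U$.

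When an unserved port is called, start a batch containing it. Let $U'$ denote the union of $U$ and the current batch. As long as possible, add to the batch a new unserved port $A$ for which one of the following holds.

(a) $A$ is deficient for $U'$.

(b) Only blocks have been called so far, $A$ is a block, and $|A\cap U'|>\eta|A|$.

Then order the batch as in Lemma 8. Give each member its servers outside $U$ and outside its predecessors in the batch, and replace $U$ by $U'$.

We check that batches are small enough for Lemma 8. List all ports in the order in which they joined batches. By Lemma 7, rule (a) is used at most $z_0-1$ times overall. Blocks are disjoint, so a block added by rule (b) has more than $\eta\zeta d$ servers in ports added by rule (a). By disjointness again, there are at most $(z_0-1)/(\eta\zeta)$ such blocks. Thus the two rules add at most $z-1$ ports in the whole execution.

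Let $U$ be the union just before the batch that serves $A$. Then $A$ is not deficient for $U$, since the previous batch was maximal or $U=\emptyset$. Its share therefore has size at least
$$|A\setminus U|-\eta|A|\ge(1-|U|/N-3\eta)|A| .$$
Every served port was called or was added by a rule, so $|U|\le vN+zd\le(v+\eta)N$. This proves the first claim. While only blocks have been called, rule (b) ensures $|A\cap U|\le\eta|A|$, which proves the second. ∎

We run a separate copy of this procedure at each *level* $1,2,\dots$. A share at level $l$ gives its port one *slot* at level $l$ on each of its servers. The pool also has an integer *floor* $f$, which starts at $0$ and may be raised.

**Algorithm 2** Dispatching a request to a set $J$ of ports

For $h=f+1,f+2,\dots$:

1. At level $h$, call every port of $J$ that has not yet been called there.
2. If a port of $J$ has an unused slot at level $h$, place the request in that slot and stop.

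The final $h$ is the *height* of the request. The loop terminates, because the first call at a new level receives a nonempty share. The number of requests dispatched to a server is at most their maximum height.

**Lemma 12** *Consider a request dispatched to $J$, and let $k=\sum_{A\in J}|A|$. Suppose that $y$ earlier requests lie above the floor, and that $x$ of them occupy slots of $J$. Then*
$$(1-\epsilon)(h-f-1)\le\frac xk+\frac{y+md}N .$$
*If only blocks have ever been called, the term $(y+md)/N$ can be omitted.*

**Proof** Let $v_lN$ be the total share of the ports called so far at level $l$. A port is called at a level only after it has used all its slots between the floor and that level. Among the levels above the floor where it has been called, it therefore has unused slots in at most one. Hence $\sum_{l>f}v_lN\le y+md$.

All slots of $J$ at levels $f<l<h$ are used. By Lemma 11,
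$$x\ge k\sum_{f<l<h}(1-\epsilon-v_l),$$
and the terms $v_l$ can be dropped if only blocks have been called. ∎

**Proof** [Proof of Theorem 1, upper bound] Use one pool of all $n$ servers, with one random port of size $d$ per client. Lemma 12 gives $(1-\epsilon)(h-1)\le T_i/d+T/n+d$ for every request of client $i$. Rescale $\epsilon$. ∎

Against an oblivious adversary, the ordinary $d$-choice rule already attains the factor $2$. The proof is in Appendix C.

**Proposition 13** *Fix a request sequence. Give each client $d$ uniformly random servers, and send each request to its least loaded neighbor, breaking ties by index. With probability at least $1-ne^{-2\epsilon^2d}$,*
$$(1-\epsilon)\mathrm{ALG}_T\le T/n+\max_iT_i/d+1 .$$

### 4.2 Between the pools

We now prove Part 1 of Theorem 3, using the network of Algorithm 1. At time $t$, we write $x\lesssim y$ for
$$x\le y+O(\epsilon)B_t+O(1).$$
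The first constant depends only on $\lambda$. The second may depend on $n$ and $\epsilon$, but not on $t$ or the requests.

A sequence is *regular* if, for all $0\le s\le t$ and all times $t_1,\dots,t_n\in[s,t]$,
$$\sum_i\big(T_i(t_i)-T_i(s)-\kappa q_i(t_i-s)\big)\le\lambda(t-s)+\epsilon t+W.\tag{6}$$

**Lemma 14** *There is $W=W(n,\epsilon)$ such that every adversary satisfying Eq. (1) produces a regular sequence with probability at least $1-\epsilon/n$.*

The proof is in Appendix C. Irregular sequences add at most $\epsilon T/n$ to the expected load, so it suffices to prove the ratio at error $\lambda$ for regular sequences.

**The trusting phase** Let $y_i$ and $S_i$ count the requests of client $i$ sent to the main pool and to the reserve, and let $S=\sum_iS_i$. Put
$$\sigma_i=\beta_i/\rho=1-a_i(2-c).$$
Suppose request $t$ belongs to client $i$. In the following tests, $T_i(t)$ includes this request and the other counters do not.

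- *Mixing error.* Use the main pool if $y_i<(1-\lambda)q_it$ or $S_i\ge\sigma_iT_i(t)$. A heavy client dispatches to its block, and a light client spreads over its interval. Define $M_i=(y_i-(1-\lambda)q_it)^+$.
- *TV error, with diffuse $q$.* We may assume $q_i\le\epsilon^2d/n$, so all clients are light. Dispatch to the main port if $y_i<q_it$ and $\sum_{i'}y_{i'}<(1-\lambda)t$. Define $M_i=0$.

Every other request is dispatched to the client's reserve port. The phase ends after the first step $t_0$ at which
$$X:=S+\sum_iM_i>(\lambda+\epsilon)t_0+W+n .$$
A step increases $X$ by at most one, so $X/n\lesssim\lambda t/n$ throughout the phase.

**Lemma 15** *During the trusting phase, all loads are $\lesssim cB_t$. The phase never ends on a regular sequence. If it ends at $t_0$, the following hold at that time.*

1. *There is an integer $f\lesssim ct_0/n$ such that no server holds more than $f$ spread requests, and each client $i$ has at most $M_i$ requests of height above $f$ in the main pool.*
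2. *For every $i$, $M_i\le\max\{1,(1-\sigma_i)(M_i+S_i)\}$.*

**Proof** *The reserve.* A request goes to the reserve only if $S_i<\sigma_iT_i(t)$. By Lemma 12, its height satisfies
$$h\lesssim\frac{S_i}{\beta_id}+\frac S{\nu n}\lesssim\Big(\frac1\rho+\frac\lambda\nu\Big)B_t=cB_t .$$

*Mixing error.* After each step,
$$y_i\le\max\{(1-\lambda)q_it+1,\ (1-\sigma_i)T_i(t)\}.\tag{7}$$
Since $2-c\le1-\lambda$, a heavy client has $y_i\le(1-\lambda)a_idB_t+1$. Its block has at least $\mu a_id-2$ servers, and only blocks are called in the main pool. Lemma 12 gives height $\lesssim(1-\lambda)B_t/\mu=cB_t$. In the same way, its first $\lfloor(1-\lambda)q_it_0\rfloor+1$ requests in the main pool have height $\lesssim ct_0/n$.

A light client has $\sigma_i=1$, so it spreads only when $y_i<(ct/n)|I_i|$. The servers it uses lie outside all blocks and have load at most $ct/n+n$. This proves the load bound and claim 1.

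If $M_i>1$, Eq. (7) gives $y_i\le(1-\sigma_i)T_i(t_0)$. Then
$$M_i\le(1-\sigma_i)\big(T_i(t_0)-(1-\lambda)q_it_0\big)=(1-\sigma_i)(M_i+S_i),$$
which proves claim 2.

Finally, we have
$$M_i+S_i\le\max_{0\le s\le t}\big(T_i(s)-(1-\lambda)q_is\big).$$
If $M_i>0$, take $s=t$. Otherwise take the time of the client's last reserve request, or $s=0$ if there is none. By Eq. (6), the phase does not end on a regular sequence.

*TV error.* A request sent to the main pool has height
$$h\lesssim \frac{q_it}{\epsilon d}+\frac{(1-\lambda)t}{\mu n}\lesssim \frac{ct}n .$$
This gives the load bound and claim 1. Claim 2 is trivial.

Let $s\le t$ be the last step at which the test on $\sum_{i'}y_{i'}$ failed, or $0$ if there is none. Then $S(s)\le\lambda s$. Let $t_i$ be the time of the last reserve request of client $i$ in $(s,t]$, or $s$ if there is none. If $t_i>s$, then $y_i(t_i)\ge q_it_i$, while $y_i(s)\le q_is+1$. In all cases,
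$$S_i(t)-S_i(s)\le T_i(t_i)-T_i(s)-q_i(t_i-s)+1 .$$
Summing and using Eq. (6) gives $S(t)\le(\lambda+\epsilon)t+W+n$ on regular sequences. ∎

**The robust phase** Let $R=F_\lambda(c)\ge2$ and $w=R\,H(\mu,1-\rho)$. We will keep at least about a $w$ fraction of the traffic in the main pool. By Lemma 6,
$$1-w=R\,H(\nu,\rho)=R\nu/c\ge\lambda .$$
Put
$$R_1=R-\frac w\mu,\qquad R_2=R-\frac{1-w}\nu,\qquad w_i=1-\sigma_i(1-w).$$
Note that $\max\{w,1-\sigma_i\}\le w_i\le1$. The definition of $H$ gives $(1-\rho)R_1=w$ and $\rho R_2=1-w$. Also $\mu R_1+\nu R_2=R-1\ge1$. Taking the convex combination that defines $(\alpha_i,\beta_i)$, we obtain
$$\alpha_iR_1+\beta_iR_2\ge1,\qquad\beta_iR_2=1-w_i,\qquad\alpha_iR_1\ge w_i.\tag{8}$$

At time $t_0$, raise the floor of the main pool to the value $f$ from Lemma 15. Servers holding spread requests hold no dispatched request at this point, so their later loads are bounded by $f$ or by the heights of later requests.

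From now on, $M_i$ is a counter. It starts from its value at $t_0$ and increases by one whenever client $i$ uses the main pool. Define
$$M=(1-\lambda)t_0+\sum_iM_i,\qquad V_i=M_i+S_i,\qquad V=M+S,\qquad\hat B=\max\{B_t,V/n\}.$$
We have $V_i\le T_i(t)\le d\hat B$. Moreover $V\le t+\epsilon t_0+O(1)$, so $\hat B\lesssim B_t$.

A request of client $i$ is dispatched to the set of its main ports if
$$M_i<w_iV_i\qquad\text{and}\qquad M_i<\alpha_id\Big(R\hat B-\frac M{\mu n}\Big).\tag{9}$$
Otherwise it is dispatched to its reserve port.

**Lemma 16** *On every sequence, each request of the robust phase has height $\lesssim RB_t$.*

**Proof** *The main pool.* We have $f\lesssim(1-\lambda)t_0/(\mu n)$. Lemma 12, claim 1 of Lemma 15 and Eq. (9) give
$$h\lesssim f+\frac{M_i}{\alpha_id}+\frac{\sum_{i'}M_{i'}}{\mu n}\lesssim\frac{M_i}{\alpha_id}+\frac M{\mu n}<R\hat B .$$

*The traffic in the reserve.* Let $\Phi=S-(1-w)V$. We claim that $\Phi/n\lesssim0$. At time $t_0$, using $w\le1-\lambda$,
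$$\Phi\le wX-(1-w)(1-\lambda)t_0\le(1-\lambda)(X-\lambda t_0)\le\epsilon t_0+O(1).$$

Let $\psi_i=w_iV_i-M_i=S_i-(1-w_i)V_i$. Initially $\psi_i\ge-1$, by claim 2 of Lemma 15. This remains true, because $\psi_i$ decreases only when it is positive, and then by at most one.

Suppose $\Phi(t)\ge0$. Let $s\ge t_0$ be the earliest time such that $\Phi\ge0$ throughout $[s,t]$. Then $\Phi(s)\le\max\{1,\Phi(t_0)\}$. During this period $M\le wV\le wn\hat B$. By Eq. (8), the second threshold in Eq. (9) is then at least $\alpha_iR_1d\hat B\ge w_iV_i$. Thus client $i$ uses the reserve only when $\psi_i\le0$, and
$$\psi_i(t)\le\max\{\psi_i(s),1\}\le\psi_i(s)+2 .$$
Since $w_i\ge w$, summing over clients gives $\Phi(t)\le\Phi(s)+2n$. This proves the claim.

*Heights in the reserve.* Lemma 12 gives $h\lesssim S_i/(\beta_id)+S/(\nu n)$. We distinguish which test in Eq. (9) fails.

**Case 1.** $M_i\ge w_iV_i$. Then $S_i\le(1-w_i)d\hat B=\beta_iR_2d\hat B$. The claim gives $S/(\nu n)\lesssim(1-w)\hat B/\nu$. Adding the two bounds yields $h\lesssim R\hat B$.

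**Case 2.** The second test fails. Since $S_i\le d\hat B-M_i$,
$$\frac{S_i}d+\frac{\beta_iS}{\nu n}\le(1-\alpha_iR)\hat B+\frac{\alpha_iM}{\mu n}+\frac{\beta_iS}{\nu n}.\tag{10}$$
Substitute $M=wV-\Phi$ and $S=(1-w)V+\Phi$. The last two terms become
$$(R-\alpha_iR_1-\beta_iR_2)\frac Vn+\Big(\frac{\beta_i}\nu-\frac{\alpha_i}\mu\Big)\frac\Phi n\lesssim(R-1)\hat B .$$
Here we used Eq. (8), the claim, and $0\le\beta_i/\nu-\alpha_i/\mu\le1/\nu$. The right side of Eq. (10) is therefore $\lesssim\beta_iR\hat B$. Dividing by $\beta_i\ge\sqrt\lambda$ gives $h\lesssim R\hat B$. ∎

Lemmas 15 and 16 give load $\lesssim RB_t$ on every sequence and load $\lesssim cB_t$ on regular sequences. Rescaling $\epsilon$ proves Part 1 of Theorem 3. Taking $c=1+\sqrt\lambda$ proves the statement about diffuse estimates in Theorem 2.

### 4.3 Arbitrary estimates

**Proof** [Proof of Theorem 2, remaining upper bounds] Let $c>1$ solve $(c-1)(1-\kappa/c)=\lambda$. For mixing error, $c=1+\sqrt\lambda$. For TV error,
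$$c=1+\lambda/2+\sqrt{\lambda+\lambda^2/4}\le1+\sqrt\lambda+\lambda .$$

Use a main pool of $\lceil\kappa n/c\rceil$ servers. Up to rounding, the reserve contains a fraction $\nu=1-\kappa/c$ of the servers. Client $i$ gets an interval of length $b_i=\min\{\kappa nq_i,d\}/c$ in the main pool and a random reserve port of size $\lfloor d-b_i\rfloor-2$. It spreads a request over its interval if $y_i<cb_iB_t$. Otherwise it dispatches the request to the reserve.

Loads in the main pool are at most $cB_t+n$. A client with $b_i=d/c$ never uses the reserve. When any other client does, it has $y_i\ge cb_iB_t\ge\kappa q_it$. Hence, just after that request,
$$S_i\le(d-b_i)B_t\qquad\text{and}\qquad S_i\le T_i(t)-\kappa q_it .$$
On regular sequences, the second inequality and Eq. (6) give $S\le(\lambda+\epsilon)t+W$. By the first inequality and Lemma 12, heights in the reserve are then $\lesssim(1+\lambda/\nu)B_t=cB_t$. ∎

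On arbitrary sequences, the same argument with $S\le t$ gives robustness $1+1/\nu+\epsilon$. For mixing error $\nu=\sqrt\lambda$, so the pair $(1+\sqrt\lambda,\ 1+1/\sqrt\lambda)$ is attained for every estimate, up to $\epsilon$.

## 5. Conclusion

Drift raises the cost of a small estimation error from order $\lambda$ to $\sqrt\lambda$, and the worst case ratio from $e/(e-1)$ to $2$. It also creates a trade-off between the two, which a network with a reserve meets exactly.

Three questions remain open. Under TV error and estimates that are not diffuse, our bounds on the optimal ratio differ by up to $\lambda$, and we do not determine the full trade-off. Our lower bounds use the fact that the number of requests is unknown, so the constants may be smaller when it is known. Finally, the additive terms in Theorems 2 and 3 depend on $n$, and we have not optimized them.

## Appendix A. Probabilistic tools

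**Lemma 17 (Hoeffding, 1963)** *Let $X$ be the sum of $k$ values sampled without replacement from a population in $[0,1]$ with mean at most $u$. Then $\mathbb E[e^{s(X-uk)}]\le e^{s^2k/8}$ for $s\ge0$. In particular, $\Pr[X\ge(u+\eta)k]\le e^{-2\eta^2k}$ for $\eta>0$.*

**Lemma 18 (Azuma-Hoeffding bound)** *If $Z$ is a martingale with $Z(0)=0$ and increments in $[-1,1]$, then $\Pr[|Z(t)|\ge x]\le2e^{-x^2/(2t)}$ for $x>0$.*

## Appendix B. Missing proofs from Sections 2 and 3

**Proof** [Proof of Lemma 6] Let $u=c-1$. From Eq. (2), $1-\rho=(u^2-\lambda)/(cu)$ and $\mu+1-\rho=(u-\lambda)/u$. Thus
$$H(\mu,1-\rho)+H(\nu,\rho)=\frac{(1-\lambda)(u^2-\lambda)}{c^2(u-\lambda)}+\frac{u+\lambda}{c^2}=\frac{(2-\lambda)u^2-\lambda}{(u+1)^2(u-\lambda)}.$$
This equals $1/F_\lambda(c)$, because
$$(u+1)^2(u-\lambda)-2\big((2-\lambda)u^2-\lambda\big)=(u+\lambda)(1-u)^2 .$$

Put $u_0=\sqrt{\lambda/(2-\lambda)}$, so that $\lambda\le u_0<\sqrt\lambda$. By partial fractions, $F_\lambda(c)$ is an affine function of $u$ plus
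$$\frac1{2(2-\lambda)u_0}\left(\frac{(1+u_0)^2(u_0-\lambda)}{u-u_0}+\frac{(1-u_0)^2(u_0+\lambda)}{u+u_0}\right).$$
It is therefore convex on $[1+\sqrt\lambda,2]$. Its minimum there is $F_\lambda(2)=2$, so its constant extension is convex and nonincreasing. ∎

The next two proofs use the following observation. Reveal any fixed list of ports, with union $U$. A further port is a uniform subset either of the pool or of the pool minus the revealed blocks. The revealed blocks lie in $U$, so in both cases $U$ has density at most $|U|/N$ in the ground set. Hence Lemma 17 applies to the port's overlap with $U$, with $u=|U|/N$.

**Proof** [Proof of Lemma 7] Suppose a sequence has $z_0$ deficient terms, and truncate it at the last of them. Every term now has a predecessor union of size at most $(1-2\eta)N$. So each term that is not deficient adds at least $\eta\zeta d$ new servers. The length is thus at most $L=z_0+N/(\eta\zeta d)=O(z_0)$.

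There are at most $(4n)^{L+1}$ sequences of at most this length with $z_0$ marked positions. Given its predecessors, a marked term is deficient with probability at most $e^{-2\eta^2\zeta d}$. The total failure probability is at most
$$\exp\big(O(z_0\log n)-2\eta^2\zeta dz_0\big)\le1/\mathrm{poly}(n),$$
since $d\ge C\log n$. ∎

**Proof** [Proof of Lemma 8] Fix $s\le z$ ports of total size $k\ge s\zeta d$, and reveal them in a fixed order. Let $X$ be the sum of their overlaps with the unions of their predecessors. All these unions have size at most $\eta N/4$. Multiplying the conditional moment bounds of Lemma 17 gives
$$\Pr[X\ge\eta k/2]\le e^{-\eta^2k/8}.$$
There are at most $(2n)^s$ sets of $s$ ports. So with high probability, $X<\eta k/2$ for every nonempty set of at most $z$ ports.

A server lying in $l\ge2$ of the ports contributes $l-1\ge l/2$ to $X$. Hence some port $A$ in the set shares at most $\eta|A|$ servers with all the others. Put it last and repeat with the remaining ports. ∎

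## Appendix C. Missing proofs from Section 4

**Proof** [Proof of Proposition 13] Let $L$ be the load vector, and let $L^{-i}$ be the load vector of the run that skips all requests of client $i$.

By induction, $L^{-i}\le L$ coordinatewise. Indeed, suppose the second run chooses a server on which the two vectors agree. Every other eligible server is at least as loaded in the first run as in the second, so the first run makes the same choice. At the end, the totals of the two vectors differ by $T_i$.

The vector $L^{-i}$ is independent of $\Gamma(i)$. By Lemma 17 and a union bound, with the stated probability every client satisfies
$$\frac1d\sum_{j\in\Gamma(i)}L^{-i}_j\le\frac Tn+\epsilon\max_jL^{-i}_j\le\frac Tn+\epsilon\,\mathrm{ALG}_T .$$
Take the client $i$ whose request first created the load $\mathrm{ALG}_T$. All its neighbors have load at least $\mathrm{ALG}_T-1$. Hence
$$\mathrm{ALG}_T-1\le\frac1d\sum_{j\in\Gamma(i)}L_j\le\frac{T_i}d+\frac Tn+\epsilon\,\mathrm{ALG}_T .\qquad∎$$

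**Proof** [Proof of Lemma 14] The process $Z_i(t)=T_i(t)-\sum_{s\le t}p_s(i)$ is a martingale with increments in $[-1,1]$. By Lemma 18,
$$\Pr\Big[|Z_i(t)|\ge\frac{\epsilon t+W}{2n}\Big]\le2\exp\Big(-\frac{\epsilon^2t}{8n^2}-\frac{\epsilon W}{4n^2}\Big).$$
For large enough $W$, these probabilities sum to at most $\epsilon/n$ over all $i$ and $t\ge1$. Outside these events, the left side of Eq. (6) is at most
$$\sum_{s<u\le t}\sum_i\big(p_u(i)-\kappa q_i\big)^++\epsilon t+W .$$
Eq. (1) bounds the double sum by $\lambda(t-s)$. ∎
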